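# Global Optimality of an Exact Penalty Approach for $\ell_0$-Sparse Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty method of Kanzow and Weiß for $\ell_0$-sparse optimization computes only stationary points. In their portfolio tests, it nevertheless reached the global minimum when the auxiliary function was quadratic and the penalty parameter grew slowly. We ask when this must happen. We prove that it does for a class of ranked problems, which includes minimum-variance portfolios with constant nonnegative correlation. No bound on the condition number is needed, and the subproblems may have exponentially many local minima. We then determine all Hessians for which the method succeeds for almost every linear term, both on the nonnegative orthant and on the simplex. For any other Hessian, all sufficiently slow runs fail on an open set of data. Finally, we show that the quadratic is the only smooth, strongly convex auxiliary function for which a continuous path of local minima leads to the solution of every ranked problem with a unique solution.

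## 1 Introduction

This paper deals with the sparse quadratic program
$$
\min_x\ F(x):=f(x)+\rho\|x\|_0\quad\text{s.t.}\quad x\in X,\qquad f(x):=\tfrac12x^THx-b^Tx. \tag{SPO}
$$
Here $H$ is symmetric positive definite, $\rho>0$, and $\|x\|_0$ counts the nonzero entries of $x$. The set $X$ is the orthant $\mathbb R^n_+$ or the simplex $\Delta:=\{x\ge0\mid e^Tx=1\}$. These two cases arise in nonnegative regression and in portfolio selection.

Building on the complementarity reformulations in [7, 12], Kanzow and Weiß [13] propose to compute KKT points of
$$
\min_{x,y}\ f(x)+\sum_{i=1}^np(y_i)+\alpha x^Ty\quad\text{s.t.}\quad x\in X,\ y\ge0, \tag{Pen($\alpha$)}
$$
and to multiply $\alpha$ by a factor $\beta>1$ until $x^Ty=0$. Their convergence theory concerns feasibility and stationarity. It holds for a large class of convex functions $p$ and for every $\beta$. Their portfolio experiments, which start where Pen($\alpha$) is convex, depend markedly on both choices. With a quadratic $p$ and $\beta=1.1$, they report the same values as a global solver on all 90 instances. Larger factors $\beta$ and a Huber-type $p$ do worse. This raises the following question: *for which problems, and for which $p$, does a slow increase of $\alpha$ lead to a global minimum?*

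The related results that we know of fall into three groups: (a) exact relaxations, (b) recovery guarantees, and (c) general continuation theory.

In the first group, Soubies, Blanc-Féraud and Aubert [19] describe continuous penalties that preserve the global minima of $\ell_0$-regularized least squares. These include the minimax concave penalty [20], which arises from Pen($\alpha$) when $p$ is quadratic and $y$ is eliminated. Such results do not say which local minimum a method will find.

The second group proves that the desired solution is found, or is the only sparse stationary point, under incoherence or restricted eigenvalue assumptions [3, 11, 14, 20]. These results also need a gap between the relevant and the irrelevant components. Closest to us are Carlsson, Gerosa and Olsson [3]. They certify global optimality when the entries of an auxiliary vector avoid an interval, which widens as the conditioning deteriorates. Our Lemma 3.5 (a) adapts their monotonicity argument.

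The third group goes back to the graduated nonconvexity method of Blake and Zisserman [2]; see [15] for its use in sparse regression. The guarantee in [8] assumes that the global minima of consecutive subproblems are close to each other. In our setting, this is the property that has to be proved.

We obtain three results. First, for quadratic $p$, the method finds the global minimum of every *ranked* problem with a unique solution, provided that $\beta$ is below an explicit bound (Theorems 3.6 and 3.7). Ranked problems can also be solved by sorting and comparing at most $n+1$ candidates; for constant correlation, this is classical [4, 18]. What is new is that a general-purpose local method makes exactly the right selection, however ill-conditioned the problem and however close the second-best support.

Second, on the orthant, the method succeeds for almost all $b$ if and only if $H$ is, up to a permutation, block diagonal with blocks $dI+cee^T$, $c\ge0$. On the simplex, the condition is $H=dI+ve^T+ev^T$ (Theorem 4.5). Third, every smooth, strongly convex, nonquadratic $p$ makes the path of local minima break on some portfolios of three uncorrelated assets (Theorem 5.1).

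Section 2 collects the background. Sections 3, 4 and 5 prove these three results in turn, and Section 6 discusses their scope.

Throughout, $e$ is the all-ones vector, $e_i$ is the $i$-th unit vector, and $t_+:=\max\{t,0\}$. We write $\mu$ for the smallest eigenvalue of $H$. A vector is *sorted* if $x_1\ge\dots\ge x_n$.

## 2 Mathematical Background

As in [13], the function $p$ is convex and continuously differentiable, has a unique minimizer $s>0$, and satisfies $p(0)-p(s)=\rho$. We normalize $p(s)=0$ and set $\tau:=-p'(0)$. Minimizing over $y$ in Pen($\alpha$) gives
$$
P_\alpha(x):=f(x)+\sum_{i=1}^n\psi(\alpha x_i),\qquad \psi(t):=\min_{y\ge0}\{p(y)+ty\}\quad(t\ge0).
$$
The minimizers $y$ lie in $[0,s]$. The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi=\rho$ on $[\tau,\infty)$. In particular, $f\le P_\alpha\le F$.

Suppose that $p$ is strictly convex on $[0,s]$. Then the minimizer $w(t)$ is unique and continuous, and $\psi'=w$. Setting $y_i=w(\alpha x_i)$ identifies the stationary points, local minima and global minima of $P_\alpha$ on $X$ with those of Pen($\alpha$).

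An index $i$ is *saturated* if $\alpha x_i\ge\tau$, and *fractional* if $x_i>0$ and $\alpha x_i<\tau$. We call $x$ *complementary* if no index is fractional. This means $x^Ty=0$, and it implies $P_\alpha(x)=F(x)$. A complementary stationary point stays complementary and stationary when $\alpha$ increases.

**Definition 2.1.** A *penalty path* is a continuous map $x\colon[0,\bar\alpha]\to X$ such that each $x(\alpha)$ is a local minimum of $P_\alpha$ on $X$. It is *complete* if $x(\bar\alpha)$ is complementary, and *successful* if this point is also a global minimum of (SPO).

We study the method of [13] with all tolerances set to zero.

**Algorithm 2.2.**

1. Choose $0<\alpha_0<\sqrt\mu$ and $\beta>1$. Let $x^0$ minimize $f$ on $X$, and set $\ell:=0$.
2. Compute a KKT point $(x^{\ell+1},y^{\ell+1})$ of Pen($\alpha_\ell$).
3. If $(x^{\ell+1})^Ty^{\ell+1}=0$, stop. Otherwise set $\alpha_{\ell+1}:=\beta\alpha_\ell$, increase $\ell$, and return to step 2.

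When a specific solver for step 2 is needed, we use *alternating minimization*. Starting from $x^\ell$, it minimizes over $y$ and over $x$ in turn and returns an accumulation point. One cycle $x\mapsto T_\alpha(x)$ decreases $P_\alpha$ by at least $\frac\mu2\|T_\alpha(x)-x\|^2$. Hence the iterates are bounded, and each accumulation point is optimal in both blocks and therefore a KKT point.

Until the end of Section 4, we take
$$
p(y)=\tfrac12(y-s)^2,\qquad s=\sqrt{2\rho},\qquad\text{so that}\qquad\tau=s,\quad w(t)=(s-t)_+ . \tag{2.1}
$$
Then $\psi(t)+t^2/2$ is convex. Thus $P_\alpha$ is convex for $\alpha^2\le\mu$ and strongly convex for $\alpha^2<\mu$.

A point $x\in X$ is stationary if $\nabla_iP_\alpha(x)\ge\lambda$ for all $i$, with equality whenever $x_i>0$. Here $\lambda$ is the multiplier of the budget constraint if $X=\Delta$, and $\lambda=0$ if $X=\mathbb R^n_+$. We write $J:=\{i\mid\nabla_iP_\alpha(x)=\lambda\}$.

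**Definition 2.3.** A stationary point $x$ is *regular* if
$$
v^THv>\alpha^2\sum_{i:\ \alpha x_i\le s}v_i^2
$$
for all $v\ne0$ supported in $J$, where we also require $e^Tv=0$ if $X=\Delta$.

This is a strong second-order condition, and the next result is a standard consequence, cf. [17].

**Lemma 2.4.** *Let $\hat x$ be regular for the data $(\hat\alpha,\hat H,\hat b)$. There are a closed ball $U$ around $\hat x$ and $\nu>0$ such that, for all nearby data, $P_\alpha$ has exactly one stationary point $z\in U$. This point is regular, depends continuously on the data, and satisfies*
$$
P_\alpha(x)\ge P_\alpha(z)+\nu\|x-z\|^2\qquad\forall x\in X\cap U. \tag{2.2}
$$

*Proof.* Let $J$ be the index set of $\hat x$, and let $X_J$ consist of the points of $X$ supported in $J$. Given $x\in X$, define $\tilde x\in X_J$ by deleting the entries outside $J$. If $X=\Delta$, add their sum to a fixed entry $j$ with $\hat x_j>0$.

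For $x$ near $\hat x$ and nearby data, $P_\alpha$ decreases along the segment from $x$ to $\tilde x$ at a rate bounded away from zero. So all nearby stationary points lie in $X_J$. Indices with $\hat\alpha\hat x_i>s$ remain saturated. By regularity, $P_\alpha$ is therefore strongly convex on $X_J$ near $\hat x$, with a uniform modulus. Consequently, a small ball $U$ contains at most one stationary point, and such a point satisfies (2.2).

In particular, $\hat x$ is the unique minimizer on $X\cap U$ for the original data. For nearby data, the minimizers on $X\cap U$ are close to $\hat x$. They are thus stationary, unique and continuous in the data. They are regular because both index sets in Definition 2.3 can only shrink. ∎

## 3 Global Optimality for Ranked Problems

We now introduce the class of problems on which the method is exact.

**Definition 3.1.** Problem (SPO) is *ranked* if, after renumbering the variables, $H=D+C$ with $D=\operatorname{diag}(d_1,\dots,d_n)$ and $C$ positive semidefinite, such that

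- (R.1) $0<d_1\le\dots\le d_n$ and $b_1\ge\dots\ge b_n$;
- (R.2) $C_{1j}\le\dots\le C_{nj}$ for every $j$;
- (R.3) $b_1>\dots>b_n$, or $X=\Delta$ and $d_1<\dots<d_n$.

Algorithm 2.2 with alternating minimization uses neither the numbering nor the splitting.

**Example 3.2.** The following problems are ranked.

(a) Minimum-variance portfolios ($X=\Delta$, $b=0$) with distinct volatilities $\sigma_i$ and a common correlation $c\in[0,1)$. Take $d_i=(1-c)\sigma_i^2$ and $C=c\sigma\sigma^T$.

(b) Factor models $H=D+VV^T$ that satisfy (R.1) and (R.3), where every column of $V$ is nonnegative and nondecreasing. The number of factors is arbitrary.

(c) Problems with $H=dI+cee^T$, $d>0$, $c\ge0$, and any $b$ with distinct entries.

For the rest of this section, (SPO) is ranked. A *price vector* at $x\in X$ is a vector $\pi=\lambda e+b-Cx$, where $\lambda=0$ if $X=\mathbb R^n_+$. Thus $\nabla f(x)-\lambda e=Dx-\pi$. By (R.1)–(R.3), every price vector is sorted and satisfies
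$$
\pi_i-d_it>\pi_j-d_jt\qquad\text{for }i<j,\ t>0. \tag{3.1}
$$
For price vectors $\pi$ at $x$ and $\pi'$ at $x'$, we also have
$$
(\pi-\pi')^T(x-x')=-(x-x')^TC(x-x')\le0. \tag{3.2}
$$

**Lemma 3.3.** *All global minima of $F$ and of $P_\alpha$ on $X$ are sorted. Moreover, $T_\alpha$ maps sorted points to sorted points.*

*Proof.* Suppose that $x_i<x_j$ for some $i<j$, and let $x'$ arise by swapping these entries. The penalty terms do not change. Let $\pi$ be a price vector at $(x+x')/2$ and put $t:=(x_i+x_j)/2$. Since $f$ is quadratic, (3.1) gives
$$
f(x')-f(x)=(x_j-x_i)\big[(d_it-\pi_i)-(d_jt-\pi_j)\big]<0 .
$$
For the second claim, let $x$ be sorted. Then $y_i=w(\alpha x_i)$ is nondecreasing in $i$. The optimality conditions give $T_\alpha(x)_i=(\pi_i-\alpha y_i)_+/d_i$ for a price vector $\pi$ at $T_\alpha(x)$, and this is nonincreasing in $i$. ∎

Let $z^j$ minimize $f$ over the points of $X$ supported in $\{1,\dots,j\}$. Here $j\ge j_0$, where $j_0:=0$ for the orthant and $j_0:=1$ for the simplex. There is a unique price vector $\pi^j$ at $z^j$ with $z^j_i=(\pi^j_i)_+/d_i$ for $i\le j$. Hence $z^j$ is sorted. With $N:=\|z^n\|_0$, we have $z^j=z^n$ for $j\ge N$. Define
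$$
u_j:=z^j_j,\qquad r_j:=\pi^{j-1}_j\qquad(1\le j\le N),
$$
where $r_1:=\infty$ if $X=\Delta$. So $r_j$ is the price of variable $j$ before it enters, and $u_j$ is its value afterwards.

**Lemma 3.4.** *The following statements hold.*

*(a) For $j_0<j\le N$, the vector $\delta^j:=z^j-z^{j-1}$ satisfies $(\delta^j)^TH\delta^j=r_ju_j$, and $f(z^{j-1})-f(z^j)=\frac12r_ju_j$.*

*(b) We have $r_1\ge d_1u_1\ge r_2\ge d_2u_2\ge\dots\ge r_N\ge d_Nu_N>0$. Both $(r_j)$ and $(u_j)$ are strictly decreasing.*

*Proof.* If $u_j=0$, then $\pi^j_i\le0$ for all $i\ge j$. In that case $z^j$ minimizes $f$ on $X$ and has fewer than $N$ nonzero entries, which is impossible. So $u_j>0$, and the first $j$ entries of $Dz^j-\pi^j$ vanish for every $j\le N$. It follows that $\nabla f(z^j)^T\delta^j=0$ and $\nabla f(z^{j-1})^T\delta^j=-r_ju_j$. This proves (a).

Next, $r_ju_j\ge(\delta^j)^TD\delta^j\ge d_ju_j^2$. The last inequality is strict if $X=\Delta$, since then $e^T\delta^j=0$. Also $d_ju_j=\pi^j_j\ge\pi^j_{j+1}=r_{j+1}$, strictly if $b_j>b_{j+1}$. Together with (R.1) and (R.3), this proves (b). ∎

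By Lemma 3.3, every global minimum of (SPO) is one of the points $z^j$ with $j\le N$. Assume from now on that the global minimum $x^*=z^k$ is unique. By Lemma 3.4, this excludes at most $n$ values of $\rho$. Put
$$
A_j:=r_j/s,\qquad B_j:=s/u_j\qquad(1\le j\le N),
$$
together with $A_0=B_{N+1}:=\infty$ and $A_{N+1}=B_0:=0$.

The $A_j$ decrease and the $B_j$ increase. Since $F(z^{j-1})-F(z^j)=\rho(A_j/B_j-1)$, we have $A_j>B_j$ for $j\le k$ and $A_j<B_j$ for $j>k$. Hence the two thresholds
$$
\alpha^*:=\max\{A_{k+1},B_k\},\qquad\alpha^{**}:=\min\{A_k,B_{k+1}\}
$$
satisfy $\alpha^*<\alpha^{**}$, and
$$
\min\{A_j,B_j\}\le\alpha^*,\quad \max\{A_j,B_j\}\ge\alpha^{**}\quad\text{for all }j,\qquad \max\{A_{j+1},B_j\}\ge\alpha^{**}\quad\text{for }j\ne k. \tag{3.3}
$$

Fix $\alpha>0$. A point $x\in X$ is stationary for $P_\alpha$ if and only if it has a price vector with
$$
\pi_i\le s\alpha\quad\text{if }x_i=0,\qquad \pi_i=\chi_i(x_i):=d_ix_i+\alpha(s-\alpha x_i)_+\quad\text{if }x_i>0. \tag{3.4}
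$$
Call $i$ *soft* if $d_i>\alpha^2$, and *hard* otherwise. In both cases $\chi_i(0)=s\alpha$. For soft $i$, the function $\chi_i$ is strictly increasing. For hard $i$, it is nonincreasing on $[0,s/\alpha]$.

**Lemma 3.5.** *Let $\alpha>0$. Then the following statements hold.*

*(a) A stationary point with a positive soft entry is the only stationary point of $P_\alpha$.*

*(b) The sorted complementary stationary points are exactly the points $z^j$ with $j_0\le j\le N$ and $\alpha\ge\max\{A_{j+1},B_j\}$.*

*(c) Apart from those in (a) and (b), there is at most one sorted stationary point if $\alpha<\alpha^*$, and none if $\alpha^*\le\alpha\le\alpha^{**}$. If $\alpha>\alpha^{**}$, no such point is a local minimum.*

*Proof.* (a) Let $x_j>0$ with $j$ soft, so that $\pi_j>s\alpha$. Every hard index $i$ precedes $j$. Hence $\pi_i>s\alpha$, and $i$ is saturated by (3.4).

Let $(x',\pi')$ also satisfy (3.4). We claim that $(\pi_i-\pi_i')(x_i-x_i')>0$ whenever $x_i\ne x_i'$. For soft $i$, this follows from the monotonicity of $\chi_i$. If $i$ is hard and saturated at $x'$, the product equals $d_i(x_i-x_i')^2$. If $i$ is hard and not saturated at $x'$, then $x_i'<x_i$ and $\pi_i'\le s\alpha<\pi_i$. The claim and (3.2) give $x'=x$.

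(b) A sorted complementary stationary point with $j$ nonzero entries has $\pi_i=d_ix_i$ for $i\le j$. It therefore equals $z^j$, and $j\le N$. The point $z^j$ is complementary exactly when $\alpha\ge B_j$. In that case, (3.4) holds exactly when $\alpha\ge A_{j+1}$.

(c) Let $x$ be a sorted stationary point not covered by (a) or (b). Its first fractional index $j$ is hard, and all earlier indices are saturated. Suppose that $t:=x_{j+1}>0$. Then $\pi_j=\chi_j(x_j)\le\chi_j(t)$, so
$$
\pi_j-d_jt\le\alpha(s-\alpha t)=\pi_{j+1}-d_{j+1}t,
$$
contrary to (3.1). Thus the support of $x$ is $\{1,\dots,j\}$, and
$$
\pi_i=d_ix_i\quad(i<j),\qquad \pi_j-d_jx_j=\alpha(s-\alpha x_j)>0. \tag{3.5}
$$
If $j>N$, then (3.5) gives $\nabla f(x)^T(z^n-x)>0$, although $z^n$ minimizes the convex function $f$. Hence $j\le N$.

If $X=\Delta$ and $j=1$, then $x=e_1$ and $\alpha<s=\min\{A_1,B_1\}$. In all other cases, the first $j-1$ equations in (3.5) say that $x$ minimizes $f$ over its first $j-1$ entries, without sign constraints and subject to the budget constraint if there is one. They therefore determine $x$ and $\pi$ from $x_j$. As $z^{j-1}$ and $z^j$ satisfy the same linear equations, we get
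$$
(x,\pi)=(1-\theta)(z^{j-1},\pi^{j-1})+\theta(z^j,\pi^j),\qquad\theta:=x_j/u_j>0 .
$$
The last relation in (3.5) becomes $(1-\theta)r_j=\alpha(s-\alpha\theta u_j)>0$. So $\theta<1$, and
$$
(1-\theta)(A_j-\alpha)=\theta\alpha\,(1-\alpha/B_j). \tag{3.6}
$$
Since $A_j\ne B_j$, only two cases are possible.

*Case 1: $\alpha<\min\{A_j,B_j\}$.* This includes the exceptional point $e_1$ above. By (3.3), $\alpha<\alpha^*$. Since $\sqrt{d_j}\le\alpha$, we have $r_j>s\sqrt{d_j}>d_ju_j$. Lemma 3.4 (b) then gives $r_i<s\sqrt{d_i}$ for $j<i\le N$. Hence $j$ is the largest index with $r_j>s\sqrt{d_j}$, so it is determined by the data. Equation (3.6) determines $\theta$, and $x$ is unique.

*Case 2: $\alpha>\max\{A_j,B_j\}$.* By (3.3), $\alpha>\alpha^{**}$. Near $x$, the second derivative of $f(x)+\psi(\alpha x_j)$ along $\delta^j$ equals
$$
r_ju_j-\alpha^2u_j^2=u_j^2(A_jB_j-\alpha^2)<0 .
$$
The other terms of $P_\alpha$ are concave, and both directions $\pm\delta^j$ are feasible. So $x$ is not a local minimum. ∎

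We can now state the first main result. The threshold $\alpha^*$ at which the first sorted complementary stationary point appears belongs to the global minimum, and until then there is no other sorted branch to follow.

**Theorem 3.6.** *Let (SPO) be ranked with a unique global minimum $x^*$, and let $p$ be given by (2.1). Then the following statements hold.*

*(a) For $0\le\alpha<\alpha^{**}$, the function $P_\alpha$ has exactly one sorted stationary point $x(\alpha)$. It is the unique global minimum of $P_\alpha$ on $X$ and depends continuously on $\alpha$.*

*(b) The point $x(\alpha)$ is complementary if and only if $\alpha\ge\alpha^*$, and then $x(\alpha)=x^*$. In particular, there is a successful penalty path.*

*(c) For every $\alpha\ge\alpha^*$, all sorted local minima of $P_\alpha$ are complementary.*

*Proof.* For $\alpha=0$, the only stationary point is $z^n$. It is complementary exactly when $N=0$, which is equivalent to $\alpha^*=0$.

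Let $0<\alpha<\alpha^*$. By (3.3), there is no point of the type in Lemma 3.5 (b). Parts (a) and (c) of that lemma leave at most one sorted stationary point.

Let $\alpha^*\le\alpha<\alpha^{**}$. Then $z^k$ is the only point of type (b), there is none of type (c), and a point of type (a) must equal $z^k$.

Global minima of $P_\alpha$ exist, and they are sorted by Lemma 3.3. They are uniformly bounded because $f\le P_\alpha\le f+n\rho$, so uniqueness implies continuity. This proves (a) and (b). Statement (c) follows from Lemma 3.5, since $z^k$ is stationary for all $\alpha\ge\alpha^*$. ∎

The gap between $\alpha^*$ and $\alpha^{**}$ tells us how slow is slow enough. Set $\beta^*:=\alpha^{**}/\alpha^*>1$. Omitting undefined terms, we have
$$
\beta^*=\min\Big\{\frac{r_ku_k}{2\rho},\ \frac{2\rho}{r_{k+1}u_{k+1}},\ \frac{r_k}{r_{k+1}},\ \frac{u_k}{u_{k+1}}\Big\}.
$$

**Theorem 3.7.** *Under the assumptions of Theorem 3.6, suppose that step 2 of Algorithm 2.2 returns sorted points. This holds for alternating minimization. Let $m$ be the first index with $\alpha_m\ge\alpha^*$.*

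*(a) If $\beta\le\beta^*$, the algorithm stops in iteration $m$ with $x^{m+1}=x^*$.*

*(b) Let $\beta>1$ be arbitrary. Suppose that $x^{m+1}$ is a local minimum of $P_{\alpha_m}$ with $P_{\alpha_m}(x^{m+1})\le P_{\alpha_m}(x^m)$. Then the algorithm stops in iteration $m$, and*
$$
F(x^{m+1})-\min_Xf\ \le\ \beta\,\big(F(x^*)-\min_Xf\big).
$$

*Proof.* The claim on alternating minimization follows from Lemma 3.3. By Theorem 3.6, we have $x^{\ell+1}=x(\alpha_\ell)$ for $\ell<m$, and the algorithm does not stop in these iterations.

If $\alpha^{**}$ is finite, it equals $\max\{A_j,B_j\}$ for some $j_0<j\le N$. Moreover, $A_jB_j=(\delta^j)^TH\delta^j/u_j^2\ge\mu$. Hence $\alpha_0<\alpha^{**}$, which settles both statements when $m=0$.

Let $m\ge1$. In (a), we have $\alpha^*\le\alpha_m<\beta\alpha^*\le\alpha^{**}$, so $x^{m+1}=x^*$. In (b), the point $x^{m+1}$ is complementary by Theorem 3.6 (c). Subtract a constant so that $\min_Xf=0$. Since $\psi(\beta t)\le\beta\psi(t)$ and $x^m$ minimizes $P_{\alpha_{m-1}}$ globally, we obtain
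$$
F(x^{m+1})=P_{\alpha_m}(x^{m+1})\le P_{\alpha_m}(x^m)\le\beta P_{\alpha_{m-1}}(x^m)\le\beta F(x^*).\qquad∎
$$

The next example shows that these results do not come from an absence of spurious local minima, and that no single $\beta$ serves all ranked problems.

**Example 3.8.** (a) Let $X=\Delta$, $H=I$, $b=0$, $2\le j\le n$, $s=1/(j-\frac12)$ and $1<\alpha<sj$. Consider a vector with one entry $\xi\in[0,s/\alpha]$, with $j-1$ entries $\lambda:=s\alpha-(\alpha^2-1)\xi$, and with zeros elsewhere. Its sum is below one for $\xi=0$ and above one for $\xi=s/\alpha$. For some intermediate $\xi$, it lies in $\Delta$ and satisfies (3.4) with $s/\alpha<\lambda<s\alpha$. It is regular because $\alpha^2<j/(j-1)$.

Permuting the entries gives $j\binom nj$ strict local minima. By Lemma 2.4, they persist when the diagonal of $H$ is perturbed slightly to make the problem ranked. For small perturbations, we have $\alpha<\min\{A_j,B_j\}\le\alpha^*$. Taking $j\approx n/2$ thus gives exponentially many local minima before the path is complete.

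(b) Given $\beta>1$, let $X=\mathbb R_+$, $H=s=1$, $\alpha_0=\beta^{-1/2}$ and $2\sqrt\beta/(1+\beta)<b<1$. Then $x^*=0$. The first iterate $x^1=(b-\alpha_0)/(1-\alpha_0^2)$ is fractional. It exceeds the repelling fixed point $(\alpha_1-b)/(\alpha_1^2-1)$ of
$$
T_{\alpha_1}(x)=\min\{b,(b-\alpha_1+\alpha_1^2x)_+\}.
$$
With alternating minimization, the algorithm therefore stops at $b\ne x^*$.

## 4 A Characterization of the Hessians

Definition 3.1 ties the linear term to the Hessian. We now ask which matrices $H$ work for almost every $b$. The obstruction is the following.

**Definition 4.1.** A *trap* is a penalty path $x\colon[0,\bar\alpha]\to X$ of regular points whose endpoint $\bar x$ is not a global minimum of (SPO) and satisfies $\bar\alpha\bar x_i>s$ for all $i\in J$.

The endpoint is complementary and keeps these properties for larger $\alpha$. A trap can therefore be continued as a constant.

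**Lemma 4.2.** *Fix $H$, $X$ and $\rho$. The set of vectors $b$ that admit a trap is open. If there is a trap with endpoint $\bar x$, then every complete penalty path ends at $\bar x$. Moreover, Algorithm 2.2 with alternating minimization stops at $\bar x$ for all $\beta$ sufficiently close to one.*

*Proof.* Cover the trap by finitely many of the neighborhoods from Lemma 2.4. For nearby $b$, the local solutions agree on the overlaps and form a path of regular points. Its endpoint is close to $\bar x$, has the same support, and satisfies the same strict inequalities. A point that is better than $\bar x$ stays better. This proves openness.

Consider any continuous curve of stationary points starting at $\alpha=0$. The set of parameters at which it agrees with the trap contains $0$, is closed, and is relatively open by Lemma 2.4. So the two curves agree. Applied to a complete path, continued as a constant, this proves the second claim.

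The last claim uses the argument of the capture theorem in [1]. We may assume $\bar\alpha\ge\sqrt\mu$ and $\beta\le2$, and we continue the trap to $[0,2\bar\alpha]$. By compactness, there are $\varepsilon,\nu>0$ such that, for each $\alpha$ in this interval, $x(\alpha)$ is the only stationary point within distance $\varepsilon$ of itself and (2.2) holds on that ball. The map $T_\alpha$ fixes $x(\alpha)$ and is Lipschitz with constant $L:=4\bar\alpha^2/\mu>1$. Since it does not increase $P_\alpha$, it maps
$$
U_\alpha:=\big\{x\in X\ \big|\ \|x-x(\alpha)\|<\varepsilon/L,\ \ P_\alpha(x)<P_\alpha(x(\alpha))+\nu\varepsilon^2/L^2\big\}
$$
into itself. If $\beta$ is close to one, uniform continuity gives $x(\alpha/\beta)\in U_\alpha$ for all these $\alpha$. Strong convexity gives $x^1=x(\alpha_0)$, and induction gives $x^{\ell+1}=x(\alpha_\ell)$. The algorithm thus stops at a complementary point of the trap, which is $\bar x$. ∎

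We first construct traps in two variables.

**Lemma 4.3.** *Let $X=\mathbb R^2_+$. If $H_{12}<0$, or if $H_{12}>0$ and $H_{11}\ne H_{22}$, then for every $\rho>0$ some $b$ admits a trap.*

*Proof.* Scaling $(x,b,s)$ by $t>0$ multiplies $P_\alpha$ and $F$ by $t^2$. So we may take $s=1$, that is, $\rho=\frac12$. Write $H_{ii}=\sigma_i^2$ with $0<\sigma_1\le\sigma_2$, and put $c:=H_{12}$ and $a:=\sqrt\mu<\sigma_1$. Then
$$
c^2=(\sigma_1^2-a^2)(\sigma_2^2-a^2).
$$
Hence $|c|\le\sigma_2^2-a^2$, with strict inequality if $c>0$. Define
$$
\bar b:=\Big(a+\frac c{\sigma_2+a},\ \sigma_2\Big),
$$
and note that $\bar b_1<\sigma_2$.

(a) *The origin is not a global minimum for $\bar b$.* Suppose first that $c>0$. From $(\sigma_1+a)(\sigma_2-a)>(\sigma_1-a)(\sigma_2+a)$, we get $c>(\sigma_1-a)(\sigma_2+a)$. So $\bar b_1>\sigma_1$, and
$$
F(\bar b_1/\sigma_1^2,0)=\tfrac12(1-\bar b_1^2/\sigma_1^2)<0=F(0).
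$$
Now suppose that $c<0$. Put
$$
q:=\bar b_1+\frac{|c|}{\sigma_2}=\frac a{\sigma_2}\Big(\sigma_2+\frac{|c|}{\sigma_2+a}\Big),\qquad h:=\sigma_1^2-\frac{c^2}{\sigma_2^2}=\frac{a^2}{\sigma_2^2}\Big(\sigma_2^2+\frac{c^2}{\sigma_2^2-a^2}\Big).
$$
The point $z:=H^{-1}\bar b$ has the positive entries $z_1=q/h$ and $z_2=(\sigma_2+|c|z_1)/\sigma_2^2$. Its value $F(z)=\frac12(1-q^2/h)$ is negative, since
$$
q^2-h=\frac{2a^2|c|}{\sigma_2^2(\sigma_2+a)}\Big(\sigma_2-\frac{a|c|}{\sigma_2^2-a^2}\Big)>0 .
$$

(b) *For a nearby $b$, the path ends at the origin.* Fix $b_1<\bar b_1$ close to $\bar b_1$. Then choose $b_2<\sigma_2$ close to $\sigma_2$, with $b_2>\max\{a,\bar b_1\}$. The origin is still not a global minimum. For $a\le\alpha\le\sigma_2$, let $x(\alpha):=(0,\xi(\alpha))$, where
$$
\xi(\alpha):=\frac{b_2-\alpha}{\sigma_2^2-\alpha^2}\quad\text{if }\alpha\le b_2,\qquad\xi(\alpha):=0\quad\text{otherwise}.
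$$
Then $0\le\xi(\alpha)<1/(\sigma_2+\alpha)$, so no index is saturated. The derivative $\nabla_2P_\alpha(x(\alpha))$ vanishes for $\alpha\le b_2$ and is positive afterwards. We claim that
$$
\nabla_1P_\alpha(x(\alpha))=\alpha+c\,\xi(\alpha)-b_1>0 .
$$
For $c<0$, this follows from $\alpha+c\,\xi(\alpha)\ge\bar b_1$. For $c>0$, it is clear when $\alpha\ge\bar b_1$. On $[a,\bar b_1]$, the function $\alpha+c\,\xi(\alpha)$ converges uniformly to $\alpha+c/(\sigma_2+\alpha)$ as $b_2\uparrow\sigma_2$. This limit is increasing in $\alpha$ and equals $\bar b_1$ at $\alpha=a$. The claim therefore holds for $b_2$ close to $\sigma_2$.

So $x(\alpha)$ is stationary with $J\subseteq\{2\}$, and $2\in J$ only if $\alpha^2<H_{22}$. It is thus regular. Since $P_a$ is convex, $x(a)$ is its unique global minimum. The global minima for $\alpha<a$ are regular and extend the curve continuously to $\alpha=0$. At $\bar\alpha=\sigma_2$, we have $x(\bar\alpha)=0$ and $J=\emptyset$. This is a trap. ∎

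The next lemma lifts traps to higher dimensions. We say that a matrix *has a trap* if some $b$ admits one.

**Lemma 4.4.** *Fix an index $j$. Then the following statements hold.*

*(a) If a principal submatrix of $H$ has a trap on the orthant, then so does $H$.*

*(b) If the Schur complement $S^j:=(H_{il}-H_{ij}H_{jl}/H_{jj})_{i,l\ne j}$ has a trap on the orthant, then so does $H$.*

*(c) If $G^j:=\big((e_i-e_j)^TH(e_l-e_j)\big)_{i,l\ne j}$ has a trap on the orthant, then $H$ has a trap on $\Delta$ for all sufficiently small $\rho$.*

*Proof.* Let $\tilde f$ be the quadratic function of the smaller problem, $\tilde x(\cdot)$ its trap, and $\tilde z$ a point that is better than the endpoint. Fix $0<\alpha'<\min\{\sqrt\mu,\bar\alpha\}$. It suffices to lift the trap on $[\alpha',\bar\alpha]$, because strong convexity supplies the part on $[0,\alpha']$.

(a) Fill up $\tilde x(\alpha)$ and $\tilde z$ with zeros. Choose the new entries of $b$ so negative that the new indices never belong to $J$.

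(b) Write $x=(\tilde x,x_j)$ and $g:=(H_{ij}/H_{jj})_{i\ne j}$. For any $M$, we can choose $b$ such that, up to a constant,
$$
f(x)=\tilde f(\tilde x)+\tfrac12H_{jj}\,(x_j+g^T\tilde x-M)^2 .
$$
Lift $\tilde x(\alpha)$ and $\tilde z$ by setting $x_j:=M-g^T\tilde x$. For large $M$, all lifted points satisfy $\alpha'x_j>s$. The lifted curve is then stationary. It is regular because $v^THv=\tilde v^TS^j\tilde v+H_{jj}(v_j+g^T\tilde v)^2$. The values of $F$ at the endpoint and at $\tilde z$ change by the same constant.

(c) Substitute $x_j=1-e^T\tilde x$. Then $f$ becomes a quadratic function of $\tilde x$ with Hessian $G^j$, and its linear term can be prescribed through $b$. By scaling, we may take $\tilde x(\cdot)$ and $\tilde z$ proportional to $s$. For small $s$, all lifted points satisfy $\alpha'x_j>s$. Near these points, both $P_\alpha$ and $F$ on $\Delta$ agree with their counterparts on the orthant up to a constant. The conditions in Definitions 2.3 and 4.1 carry over. ∎

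Let $\mathcal H(\mathbb R^n_+)$ consist of the matrices that are, after renumbering, block diagonal with blocks $dI+cee^T$. Here $d>0$ and $c\ge0$ may depend on the block. Let $\mathcal H(\Delta)$ consist of the positive definite matrices $dI+ve^T+ev^T$ with $d>0$ and $v\in\mathbb R^n$.

**Theorem 4.5.** *Let $n\ge2$, let $p$ be given by (2.1), and let Algorithm 2.2 use alternating minimization.*

*(a) Let $H\in\mathcal H(X)$. For every $\rho>0$ and almost every $b$, there is a successful penalty path, and the algorithm stops at the global minimum for all $\beta$ sufficiently close to one.*

*(b) Let $H\notin\mathcal H(X)$. Let $\rho>0$ be arbitrary if $X=\mathbb R^n_+$, and sufficiently small if $X=\Delta$. For every $b$ in some nonempty open set, there is no successful penalty path, and the algorithm stops at a point that is not a global minimum for all $\beta$ sufficiently close to one.*

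*Proof.* (a) The optimal value of (SPO) is a finite concave function of $b$, and $-x^*$ is a supergradient for every global minimum $x^*$. Hence $x^*$ is unique for almost every $b$.

On the simplex, $f(x)=\frac d2\|x\|^2-(b-v)^Tx$ and $\mu\le d$. For almost every $b$, this problem is ranked by Example 3.2 (c), so Theorems 3.6 and 3.7 apply. On the orthant, the problem and the map $T_\alpha$ split into blocks, and the same theorems apply to each block. Once a block has reached its solution, that point is a global minimum of the block's penalty function for all larger $\alpha$, and it is fixed by $T_\alpha$.

(b) By Lemma 4.2, it suffices to find one trap. Call a $2\times2$ matrix *balanced* if its off-diagonal entry is zero, or if this entry is positive and the two diagonal entries are equal. Lemmas 4.3 and 4.4 produce a trap unless all $2\times2$ principal submatrices of the following matrices are balanced: $H$ and all $S^j$ if $X=\mathbb R^n_+$, and all $G^j$ if $X=\Delta$. We show that this forces $H\in\mathcal H(X)$.

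Let $X=\mathbb R^n_+$. Then $H$ has nonnegative entries. Join distinct indices $i$ and $l$ by an edge if $H_{il}>0$. If $i$ and $l$ are both joined to $j$ but not to each other, then $S^j_{il}<0$, which is excluded. Hence every connected component is a clique. The diagonal of $H$ is constant on it, say equal to one after scaling.

Take three indices $i,j,l$ in one component. If $H_{ij}\ne H_{lj}$, then $S^j_{ii}\ne S^j_{ll}$. This forces $S^j_{il}=0$, that is,
$$
H_{il}=H_{ij}H_{lj}<\min\{H_{ij},H_{lj}\}.
$$
If the three entries of the triangle were not all equal, this would apply at two of its vertices. Two different entries would then each be strictly the smallest, which is absurd. So all off-diagonal entries of the component equal some $c>0$, and $c<1$ by positive definiteness. Thus $H\in\mathcal H(\mathbb R^n_+)$.

Let $X=\Delta$, and measure lengths and angles in the inner product given by $H$. In any triangle $e_i,e_j,e_l$, each vertex has a right angle or two adjacent sides of equal length. At most one angle is right, so the triangle is equilateral. Hence $H_{ii}+H_{ll}-2H_{il}$ has the same value $2d>0$ for all $i\ne l$. This gives $H=dI+ve^T+ev^T$ with $v_i:=(H_{ii}-d)/2$. ∎

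The failure can be severe. An arbitrarily small reward for risk violates (R.1) and can make the error arbitrarily large, even for uncorrelated assets.

**Example 4.6.** Let $X=\Delta$, $\rho=1$, $H=\operatorname{diag}(1,M,\dots,M)$ and $b=(0,\varepsilon,\dots,\varepsilon)$, where $\varepsilon>0$ and $n-1>M/\varepsilon$. Let $x$ minimize $f(x)+\alpha y^Tx$ on $\Delta$, where $\alpha\ge0$, $y\in[0,s]^n$ and $y_1=s$. If $x_1>0$, the multiplier satisfies $\lambda>\alpha s$. Then $x_i>\varepsilon/M$ for all $i\ge2$, which violates the budget constraint. So $x_1=0$.

By induction, every iterate of Algorithm 2.2 with alternating minimization has $x_1=0$, whatever the value of $\beta$. Such a point with $j$ nonzero entries has $F(x)\ge M/(2j)+j-\varepsilon\ge\sqrt{2M}-\varepsilon$, whereas $F(e_1)=3/2$.

## 5 The Choice of the Penalty Function

All functions $p$ from Section 2 give reformulations with the same local and global minima [13]. Their penalty paths, however, behave differently. The proof below uses an instability of symmetry-breaking branches that is familiar from equivariant bifurcation theory [9]; we verify it directly.

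**Theorem 5.1.** *Let $p$ be as at the beginning of Section 2. Assume that it is three times continuously differentiable with $p''>0$ on $[0,s]$. Then the following statements are equivalent.*

*(a) The function $p$ is a quadratic polynomial on $[0,s]$.*

*(b) Every ranked problem with a unique global minimum has a successful penalty path.*

*(c) For $n=3$, $X=\Delta$ and $b=0$, there is a complete penalty path for a dense set of positive diagonal matrices $H$.*

*Proof.* If (a) holds, rescaling $y$ and $\alpha$ reduces $p$ to (2.1), and Theorem 3.6 gives (b). Assume (b). Diagonal matrices with distinct entries give ranked problems. By Lemma 3.4, multiplying $H$ by a suitable factor close to one makes the global minimum unique. So (c) holds.

Now suppose that (a) fails. We disprove (c) in three steps.

(i) *Choice of the problem.* On $[0,\tau]$, the function $w=(-p')^{-1}$ is twice continuously differentiable, satisfies $w'<0$, and is not affine. Let $t_1:=\inf\{t\mid w''(t)\ne0\}<\tau$ and $K(t):=-t^2w'(t)$. We have $K'(t)=-t\,(2w'(t)+tw''(t))$, and $tw''(t)=0$ on $[0,t_1]$. So $K$ is strictly increasing on $[0,t_2]$ for some $t_2\in(t_1,\tau)$. Choose $\hat t\in(t_1,t_2)$ with $w''(\hat t)\ne0$, and set
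$$
d:=9K(\hat t),\qquad H:=dI,\qquad\hat\alpha:=3\hat t,\qquad\chi_\alpha(\xi):=d\xi+\alpha w(\alpha\xi).
$$
Then $\chi_\alpha'(1/3)=9\big(K(\hat t)-K(\alpha/3)\big)$. This is positive for $\alpha<\hat\alpha$ and negative for $\hat\alpha<\alpha\le3t_2$.

A local minimum at which all three indices are fractional satisfies
$$
\chi_\alpha(x_1)=\chi_\alpha(x_2)=\chi_\alpha(x_3),\qquad\sum_{i=1}^3\chi_\alpha'(x_i)v_i^2\ge0\quad\text{whenever }e^Tv=0. \tag{5.1}
$$

(ii) *No stable branch leaves $e/3$.* Choose $\eta\in(0,1/3)$ so small that $\hat\alpha+\eta\le3t_2$ and the following holds for $|\alpha-\hat\alpha|\le\eta$ and $|\xi-1/3|\le\eta$: we have $0<\alpha\xi<\tau$, the values $\chi_\alpha''(\xi)$ are nonzero, and the ratio of any two of them exceeds $1/2$.

Suppose that $x\ne e/3$ satisfies (5.1) in this range. There $\chi_\alpha$ takes each value at most twice. So, up to order, $x=(\xi,\xi,\xi')$ with $\xi\ne\xi'$. Since $\chi_\alpha(\xi)=\chi_\alpha(\xi')$, Taylor's theorem gives intermediate points $\zeta,\zeta'$ with
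$$
\chi_\alpha'(\xi)=-\tfrac12\chi_\alpha''(\zeta)(\xi'-\xi),\qquad\chi_\alpha'(\xi')=\tfrac12\chi_\alpha''(\zeta')(\xi'-\xi).
$$
The direction $v=(1,-1,0)$ shows that $\chi_\alpha'(\xi)>0$. Hence $\chi_\alpha'(\xi')<-\frac12\chi_\alpha'(\xi)$, and $v=(1,1,-2)$ violates (5.1).

Next, choose $\varepsilon\in(0,\eta]$ such that $\chi_\alpha'(\xi)>0$ for $0\le\alpha\le\hat\alpha-\eta$ and $|\xi-1/3|\le\varepsilon$. Then every solution of (5.1) in the cylinder
$$
Z:=\big\{(\alpha,x)\ \big|\ 0\le\alpha\le\hat\alpha+\eta,\ x\in\Delta,\ \|x-e/3\|_\infty\le\varepsilon\big\}
$$
has $x=e/3$ and $\alpha\le\hat\alpha$.

(iii) *Perturbation.* By (ii), the first- and second-order necessary conditions have no solution on the compact part of $Z$ where $\|x-e/3\|_\infty=\varepsilon$ or $\alpha=\hat\alpha+\eta$. These conditions are closed in $(H,\alpha,x)$. So the same is true for all $H$ near $dI$. For such $H$, every penalty path starts with $\|x(0)-e/3\|_\infty<\varepsilon$ and cannot leave $Z$. All indices are fractional in $Z$, so no path is complete. ∎

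Theorem 5.1 does not cover the Huber function. For an arbitrary $p$, however, the outcome can be computed in one variable. Let $y_0$ maximize $-yp'(y)$ on $[0,s]$, and put
$$
t_0:=-p'(y_0),\qquad\rho_p:=2y_0t_0 .
$$

**Proposition 5.2.** *Let $X=\mathbb R_+$ and $f(x)=\frac12x^2-bx$ with $b>0$. Let Algorithm 2.2 use alternating minimization and $\alpha_0<t_0/b$.*

*(a) If $b^2/2\ge\rho_p$, the algorithm stops at $x=b$.*

*(b) If $b^2/2<\rho_p/\beta$, the algorithm stops at $x=0$ or its iterates tend to $0$.*

*Proof.* We have $x^0=b$, and one cycle maps $x$ to $x^+=(b-\alpha y)_+$. Here $y=0$ or $\alpha x=-p'(y)$, so $\alpha xy\le\rho_p/2$.

(a) If $x\ge b/2$, then $x^+\ge b-\rho_p/b\ge b/2$. So all iterates are at least $b/2$. The algorithm stops at the latest when $\alpha b/2>\tau$, and it can only stop with $y=0$ and $x=b$.

(b) If $\alpha x<t_0$, then $y>y_0$, and therefore
$$
\alpha x^+\le\alpha(b-\alpha y_0)_+\le b^2/(4y_0)<t_0/\beta .
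$$
The inequality $\alpha x<t_0$ holds initially. It thus survives both the inner cycles and the updates of $\alpha$. Hence $y^{\ell+1}>0$ and $x^{\ell+1}<t_0/\alpha_\ell$ for all $\ell$. ∎

The global minimum is $b$ if $b^2/2>\rho$, and $0$ if $b^2/2<\rho$. As $\beta\downarrow1$, the method therefore acts as if the sparsity weight were $\rho_p$. For quadratic $p$, we have $\rho_p=\rho$. For a Huber function, $-p'(y)$ is proportional to $\min\{\varepsilon,s-y\}$ on $[0,s]$. If $\varepsilon\le s/2$, this gives
$$
\frac{\rho_p}{\rho}=\frac{2(s-\varepsilon)}{s-\varepsilon/2}.
$$
With the values $s=\sqrt2$ and $\varepsilon=0.1$ from [13], the ratio is about $1.93$. In this example, the Huber function charges almost twice the intended price for a nonzero entry, however slowly $\alpha$ grows.

## 6 Final Remarks

We have shown that slow penalty continuation with a quadratic auxiliary function is a global method for ranked problems. We have also determined the Hessians for which it is global for almost all linear terms, and proved that no other smooth, strongly convex auxiliary function has a successful path on all ranked problems with a unique solution. These results agree with the effects of $\beta$ and $p$ observed in [13].

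They do not prove optimality on the 90 test instances used there, which are due to Frangioni and Gentile [6]. Those instances need not be ranked, and they include upper bounds and a return constraint. We have also assumed that the KKT conditions are solved exactly. Finally, Theorem 5.1 shows that the path breaks, but not where a particular solver lands afterwards. Proposition 5.2 gives wrong answers whenever $\rho_p\ne\rho$, and we leave open whether every nonquadratic $p$ with $\rho_p=\rho$ does so too.

Exactness has been studied under probabilistic assumptions for convex relaxations [5, 10, 16]. It would be interesting to know how likely the traps of Section 4 are for random portfolio data.
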